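# Rigidity of the regularity index and of the limit distribution of the nearest neighbour density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a point where the small ball probability has a second order expansion with regularity index $\alpha$, the nearest neighbour estimator of a positive density has a non-centred Gaussian limit when the number $k_n$ of neighbours is proportional to $n^{2\alpha/(2\alpha+d)}$. Any $\alpha>0$ may occur at a given point. We prove that, for every density on $\mathbb R^d$, the index equals 2 wherever it exists, except on a set of Hausdorff dimension at most $d-c_d$, where $c_d>0$. This set has dimension zero when $d=1$. The optimal bound $d-1$ is obtained in every dimension when the relative remainder at radius $r$ decays faster than every power of $1/|\log r|$. We also treat limit distributions without assuming any expansion. Let $(k_n)$ be nondecreasing, with $k_n\to\infty$, $k_n/n\to0$ and $\liminf\log k_n/\log n<1$. Then the standardised estimator can have a limit other than $\mathcal N(0,1)$ on a set of positive probability, for some density, if and only if $k_n/n^{4/(d+4)}$ has a finite positive limit.

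**Keywords:** Asymptotic normality; nearest neighbour estimator; regularity index; Hausdorff dimension; propagation of smallness.

**AMS Subject Classification:** 62G07; 62G20; 28A15; 28A78

## 1. Introduction

The limit theory of the nearest neighbour density estimator of Loftsgaarden and Quesenberry [10] has progressed by weakening the assumptions on the density. Moore and Yackel [14] required bounded derivatives. Berlinet and Levallois [2] required only a rate of convergence for ratios of ball measures. Beirlant, Berlinet and Biau [1] assumed that this rate is an exact power of the radius and called the exponent the regularity index. Under that assumption, Berlinet and Servien [3] characterised the sequences $(k_n)$ for which a limit distribution exists. Estimators of the index are studied in [1, 4].

In this theory each value of the index has its own critical number of neighbours, at which the limit distribution acquires a bias. All these results concern a single point, where the ball averages can be prescribed almost at will. They do not say which indices and which limit distributions a density can have on a large set of points.

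We show that the only critical regime visible on a set of positive probability is that of twice differentiable densities, although no smoothness is assumed. The index equals 2 at almost every point where it exists, and the exceptional set has dimension strictly less than $d$. For nondecreasing sequences $(k_n)$ obeying the usual conditions and a mild growth restriction, a biased limit on a set of positive probability forces $k_n\sim\tau n^{4/(d+4)}$ for some $\tau>0$. Even an additional logarithmic factor is impossible.

The first statement resembles the theorem of Marstrand [12], according to which $\mu(B(x,r))\sim C_xr^s$, with $C_x>0$, can hold on a set of positive $\mu$-measure only if $s$ is an integer. There, positivity makes the rescaled measures relatively compact. The second order term has no sign, and the main difficulty is to recover compactness from averages centred on an arbitrary set. The passage from symmetric to unrestricted estimates on sets of positive measure is a theme of Stein and Zygmund [16], who work with differences. For ball averages we use a harmonic extension and propagation of smallness.

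Section 2 contains the results and their proofs. Section 3 gives examples showing their scope.

## 2. Definitions and results

Let $(X_n)_{n\ge1}$ be independent random vectors in $\mathbb R^d$ with common law $\mu$ and density $f$ with respect to Lebesgue measure $\lambda$. Write $B(x,r)$ for the Euclidean ball and $V_d=\lambda(B(0,1))$. As in [3], $x$ is called a Lebesgue point if $\mu(B(x,r))/(V_dr^d)$ has a finite limit as $r\to0$. We take $f(x)$ equal to this limit, and put

$$b(x,r)=\frac{\mu(B(x,r))}{V_dr^d}-f(x).$$

At a Lebesgue point, $b(x,\cdot)$ is continuous and bounded on $(0,\infty)$. The set $\mathcal L$ of Lebesgue points with $f(x)>0$ satisfies $\mu(\mathcal L)=1$.

Let $R_n(x)$ be the distance from $x$ to its $k_n$-th nearest neighbour among $X_1,\dots,X_n$, where $1\le k_n\le n$. The estimator and its standardised error are

$$f_{k_n}(x)=\frac{k_n}{nV_dR_n(x)^d},\qquad T_n(x)=\sqrt{k_n}\,\frac{f_{k_n}(x)-f(x)}{f(x)}\qquad(x\in\mathcal L).$$

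We always assume

$$k_n\to\infty,\qquad k_n/n\to0.\tag{1}$$

A Lebesgue point $x$ has *regularity index* $\alpha_x>0$ if, for some $C_x\ne0$,

$$b(x,r)=C_xr^{\alpha_x}(1+o(1))\qquad(r\to0).\tag{2}$$

### 2.1. The known condition at a single point

The conditions of [14] and [2] make the bias negligible and give the limit $\mathcal N(0,1)$. The following result also covers the critical case.

**Theorem 2.1** (Berlinet and Servien [3]). *Assume (1), and let (2) hold at $x\in\mathcal L$. A limit distribution for $T_n(x)$ exists exactly when $k_n^{1+d/(2\alpha_x)}/n$ tends to some finite $\kappa$. It is then Gaussian, with variance 1 and mean $C_x(\kappa/V_d)^{\alpha_x/d}f(x)^{-1-\alpha_x/d}$.*

### 2.2. Main results

Our first theorem assumes nothing about the density.

**Theorem 2.2.** *Let $(k_n)$ be nondecreasing, and suppose that it satisfies (1) and*

$$\liminf_{n\to\infty}\frac{\log k_n}{\log n}<1.\tag{3}$$

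*The following statements are equivalent.*

*(i) For some density $f$, the sequence $T_n(x)$ converges in distribution to a law other than $\mathcal N(0,1)$ at every point $x$ of a set of positive $\mu$-measure.*

*(ii) $k_n/n^{4/(d+4)}$ has a limit $\tau\in(0,\infty)$.*

*Under (ii), for every density and every $x\in\mathcal L$, the sequence $T_n(x)$ converges in distribution if and only if $b(x,r)/r^2$ has a finite limit $\Lambda(x)$ as $r\to0$. The limit law is then*

$$\mathcal N\left(\frac{\tau^{(d+4)/(2d)}\,\Lambda(x)}{V_d^{2/d}f(x)^{1+2/d}},\,1\right).\tag{4}$$

The next theorem allows the rate to depend on the point. Let $S$ be the set of Lebesgue points at which $b(x,\cdot)$ is regularly varying with a positive index different from 2. That is, $b(x,r)\neq0$ for small $r$, and for some $\alpha_x\in(0,\infty)\setminus\{2\}$,

$$\lim_{r\to0}\frac{b(x,ru)}{b(x,r)}=u^{\alpha_x}\qquad(u>0).$$

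In particular, $S$ contains every point whose regularity index exists and differs from 2.

**Theorem 2.3.** *There is $c_d>0$, depending only on $d$, such that the following hold for every density on $\mathbb R^d$.*

*(a) The Hausdorff dimension of $S$ is at most $d-c_d$.*

*(b) If $d=1$, the packing dimension of $S$ is zero.*

*(c) Let $S'$ be the set of points where (2) holds with $\alpha_x\ne2$ and with the term $o(1)$ equal to $O(|\log r|^{-N})$ for every $N$. The packing dimension of $S'$ is at most $d-1$.*

The bound in (c) is attained (Section 3). For $d\ge2$, we do not know whether one can take $c_d=1$ in (a).

**Corollary 2.4.** *Let $x\in\mathcal L\setminus S$. If $(k_n)$ is nondecreasing and regularly varying with index $\beta\in(0,1)$, $\beta\ne4/(d+4)$, then the only possible limit distribution of $T_n(x)$ is $\mathcal N(0,1)$.*

The set $S$ does not depend on $(k_n)$, so the corollary covers deterministic local choices $k_n=k_n(x)$.

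### 2.3. Proofs

For a nondecreasing sequence $(k_n)$ satisfying (1), define

$$n(r)=\min\{n:k_n/n\le r^d\},\qquad \rho(r)=k_{n(r)}^{-1/2}.\tag{5}$$

The function $\rho$ is positive, bounded, nondecreasing and right-continuous, and $\rho(0+)=0$. We refer to [5] for standard facts on regular variation and to [13] for dimensions and Frostman's lemma. The letter $C$ denotes constants that may change from line to line.

**Proof of Theorem 2.2.** Lemma 2.6 below gives the last assertion. It also shows that (ii) implies (i), since a Gaussian density has $\Lambda=\Delta f/(2d+4)\ne0$ almost everywhere.

Assume (i). By (3), there is $\eta>0$ such that $k_n\le n^{1-\eta}$ infinitely often. For these $n$ and $r=(k_n/n)^{1/d}$, we have $\rho(r)\ge n^{-1/2}\ge r^{d/(2\eta)}$. Lemmas 2.5 and 2.8 therefore give $\rho(r)\sim L_0r^2$ with $0<L_0<\infty$. The last assertion of Lemma 2.5 then reads $k_n^{-1/2}\sim L_0(k_n/n)^{2/d}$, which is (ii). □

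**Proof of Theorem 2.3.** For $\alpha\in(0,\infty)\setminus\{2\}$, $\varepsilon\in(0,1)$ and $r_0>0$, let $E(\alpha,\varepsilon,r_0)$ be the set of Lebesgue points $x$ such that

$$b(x,r)\ne0,\qquad\left|\frac{b(x,ru)}{b(x,r)}-u^\alpha\right|\le\varepsilon(1+u)^{\alpha+1}\qquad(0<r\le r_0,\ u>0).\tag{6}$$

Given $\alpha$ and $\varepsilon$, choose an open interval $I\subset(0,\alpha+\frac12)$ containing $\alpha$ such that $|u^{\alpha'}-u^\alpha|\le\frac\varepsilon2(1+u)^{\alpha+1}$ for all $\alpha'\in I$ and $u>0$. If $x\in S$ and $\alpha_x\in I$, then (6) holds for small $r_0$. For bounded $u$ this follows from the uniform convergence theorem, the index being positive. For large $u$ it follows from Potter's bounds and the boundedness of $b(x,\cdot)$.

Hence, however $\varepsilon(\alpha)>0$ is chosen, $S$ is covered by countably many sets $E(\alpha,\varepsilon(\alpha),r_0)$. Part (a) now follows from Lemma 2.10, and part (b) from Lemma 2.11 on letting $\delta\to0$. Part (c) is Lemma 2.12. □

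**Proof of Corollary 2.4.** The function $\rho$ is regularly varying at zero with index $\beta d/(2-2\beta)$, which is positive and different from 2. By Lemma 2.5, a limit other than $\mathcal N(0,1)$ would make $b(x,\cdot)$ regularly varying with the same index, so that $x\in S$. □

We begin the lemmas by translating convergence in distribution into a property of ball averages.

**Lemma 2.5.** *Let $(k_n)$ be nondecreasing and satisfy (1), and let $x\in\mathcal L$. If $T_n(x)$ converges in distribution, its limit is $\mathcal N(m,1)$ for some real $m$, and*

$$\lim_{r\to0}\frac{b(x,r)}{\rho\big(\mu(B(x,r))^{1/d}\big)}=mf(x).\tag{7}$$

*If $m\ne0$, then $k_n^{-1/2}\sim\rho((k_n/n)^{1/d})$.*

**Proof.** For $u<0$, put

$$R(u)=\inf\{r:\mu(B(x,r))\ge e^u\},\qquad H(u)=u-\log\big(V_df(x)R(u)^d\big).$$

Let $u_n=\log(k_n/n)$ and $\varepsilon_n=k_n^{-1/2}$. Let $\xi_n$ be the $k_n$-th order statistic of $n$ uniform variables on $(0,1)$. Under (1), $Z_n=(\log\xi_n-u_n)/\varepsilon_n$ converges in law to a standard normal variable $Z$. The quantile transformation shows that $\sqrt{k_n}\log(f_{k_n}(x)/f(x))$ has the law of $g_n(Z_n)$, where

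$$g_n(z)=-z+H(u_n+z\varepsilon_n)/\varepsilon_n.\tag{8}$$

Thus $T_n(x)$ converges in law if and only if $g_n(Z_n)$ does, and the limits agree.

Each $g_n$ is nonincreasing. Hence every limit point of $g_n(z)$ is a quantile of order $P(Z\ge z)$ of the limit law. Let $g(z)$ be such a quantile. By monotonicity, $g_n(z_n)\to g(z)$ whenever $z_n\to z$ and $g$ is continuous at $z$. Put $m(z)=g(z)+z$.

Let $\varepsilon(u)=\rho(e^{u/d})$. If $n$ is the first index with $u_n\le u$, then $\varepsilon(u)=\varepsilon_n$. Since $(k_n)$ is nondecreasing,

$$0\le u-u_n<u_{n-1}-u_n\le\log\frac n{n-1}=o(\varepsilon_n).$$

It follows that, at each continuity point $z$ of $g$,

$$H(u+z'\varepsilon(u))/\varepsilon(u)\to m(z)\qquad(u\to-\infty,\ z'\to z).\tag{9}$$

Fix $t>0$ and write $u'=u-t\varepsilon(u)$. We have $\varepsilon(u')/\varepsilon(u)\to1$ along some sequence $u\to-\infty$. Otherwise, iterating $u\mapsto u'$ would produce a bounded sequence along which $\varepsilon$ tends geometrically to zero, which is impossible for a positive monotone function. Applying (9) at $u$ and at $u'$ along such a sequence gives $m(z)=m(z-t)$ whenever $z$ and $z-t$ are continuity points. Thus $m$ is constant and the limit law is that of $m-Z$.

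By (9), both $H(u)/\varepsilon(u)$ and $H(u+)/\varepsilon(u)$ tend to $m$. For $u=\log\mu(B(x,r))$ we have $R(u)\le r\le R(u+)$, and so

$$H(u+)\le\log\big(1+b(x,r)/f(x)\big)\le H(u).$$

This proves (7). Finally, $H(u_n)/\varepsilon_n$ and $H(u_n)/\varepsilon(u_n)$ both tend to $m$, which gives the last assertion. □

**Lemma 2.6: Sufficient condition.** *Under (ii), the last assertion of Theorem 2.2 holds.*

**Proof.** Here $\rho(r)\sim\tau^{-(d+4)/(2d)}r^2$. If $T_n(x)$ converges in law, (7) shows that $\Lambda(x)$ exists. Conversely, if $\Lambda(x)$ exists, then

$$H(u)=\big(\Lambda(x)+o(1)\big)V_d^{-2/d}f(x)^{-1-2/d}e^{2u/d}\qquad(u\to-\infty).$$

By (8), $g_n(z)+z$ converges locally uniformly to the mean in (4). □

The remaining lemmas use a smoothed form of the ball averages. By a *kernel* we mean a real radial function $K$ with $\widehat K\in C_c^\infty(\mathbb R^d)$. Kernels separate radial tempered distributions. Write $K_r=r^{-d}K(\cdot/r)$, let $K'$ be the radial derivative, and put

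$$\langle h,K\rangle=-V_d\int_0^\infty h(u)u^dK'(u)\,du.$$

Then $\langle u^\alpha,K\rangle=(1+\alpha/d)\int|y|^\alpha K(y)\,dy$ for $\alpha\ge0$. At a Lebesgue point, Fubini's theorem gives

$$f*K_r(x)=f(x)\int K+\langle b(x,r\,\cdot),K\rangle.\tag{10}$$

Extend $f*K_r$ to a harmonic function on $\mathbb R^{d+1}$ by

$$U_r(x,s)=(2\pi)^{-d}\int e^{ix\cdot\xi}\cosh(s|\xi|)\widehat K(r\xi)\widehat f(\xi)\,d\xi.$$

Such extensions are a standard tool for spectral inequalities; see Jerison and Lebeau [8], and Burq and Moyano [6] for their combination with the results of [11]. Clearly

$$|U_r(x,s)|\le Cr^{-d}e^{C|s|/r}.\tag{11}$$

Suppose that $\int K=0$. The kernel with Fourier transform $\cosh(\sigma|\xi|)\widehat K(\xi)$ has integral zero, and each of its Schwartz seminorms is $O(e^{C|\sigma|})$. By (10),

$$|b(x,ru)|\le A(1+u)^N\ \text{ for all }u>0\quad\Longrightarrow\quad|U_r(x,s)|\le CAe^{C|s|/r}.\tag{12}$$

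The constants depend only on $d$, $K$ and $N$. Our aim is to pass from (12), known for $x$ in a set $E$, to a bound of order $A$ on a whole cube of side comparable to $r$.

Let $\mathcal H^t_\infty(G)=\inf\sum_i(\operatorname{diam}G_i)^t$, the infimum being over countable covers of $G$. Cubes are closed, and $\ell(Q)$ is the side of $Q$. We use the following special case of Theorem 2.1 of Logunov and Malinnikova [11]. *For each $\omega'>0$ there are $C_0\ge1$ and $\gamma\in(0,1)$, depending only on $d$ and $\omega'$, such that*

$$\sup_P|U|\le C_0\Big(\sup_G|U|\Big)^\gamma\Big(\sup_{3P}|U|\Big)^{1-\gamma}\tag{13}$$

*whenever $P\subset\mathbb R^{d+1}$ is a cube, $U$ is harmonic near $3P$, and $G\subset P$ satisfies $\mathcal H_\infty^{d+1/2}(G)\ge\omega'\ell(P)^{d+1/2}$.*

Put $\omega=3^{-d}/8$. Given $E\subset\mathbb R^d$, call a cube $Q\subset\mathbb R^d$ *thick* if

$$\mathcal H^{d-1/2}_\infty(E\cap Q)>\omega\,\ell(Q)^{d-1/2}.$$

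This holds, for instance, if $E$ fills half of the volume of $Q$. If $Q$ is thick and $I$ is an interval of length $\ell(Q)$, then (13) applies to $P=Q\times I$ and $G=\overline{E\cap Q}\times I$, with $\omega'$ depending only on $d$. To see this, take the product of a Frostman measure on $\overline{E\cap Q}$ with length on $I$.

With the resulting $\gamma$, fix an integer $p\ge1$ so large that

$$(1-\gamma)^p\le M^{-8},\qquad\text{where }M=20dp+1.$$

The *children* of $Q$ are the $M^d$ equal cubes into which it divides. A child is *inner* if its distance to $\partial Q$ is at least $p\,\ell(Q)/M$. At least nine tenths of the children are inner, including the central one.

A *chain* $Q_0\supset\dots\supset Q_j$ is a sequence of steps from a cube to one of its children. A step from $Q$ to $Q'$ is *good* if $Q'$ is inner and all children of $Q$ are thick. The chain is *regular* if $j\ge1$ and, for each $1\le i\le j$, at least $i/4$ of its last $i$ steps are good. In particular, the last step of a regular chain is good.

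**Lemma 2.7.** *Let $K$ be a kernel with $\int K=0$, and let $N>0$. There is $C_1=C_1(d,K,N)$ with the following property. Let $E$ be a set of Lebesgue points, let $Q_0\supset\dots\supset Q_j$ be a regular chain for $E$, and put $r=\ell(Q_j)$. Suppose that $A\ge r^{-d}e^{-M^j}$ and*

$$|b(x,ru)|\le A(1+u)^N\qquad(x\in E,\ u>0).$$

*Then $|U_r|\le C_1A$ on $Q_{j-1}\times[-Mr/2,Mr/2]$.*

**Proof.** Put $Q_i^*=Q_i\times[-\ell(Q_i)/2,\ell(Q_i)/2]$ and $\nu_i=\log^+\sup_{Q_i^*}|U_r/A|$. Then $\nu_{i+1}\le\nu_i$, and $\nu_0\le CM^j$ by (11).

Suppose that the step from $Q_i$ to $Q_{i+1}$ is good. By (12), $|U_r/A|\le D:=\exp(CM^{j-i})$ on $Q_i^*\cap(E\times\mathbb R)$. Divide $Q_i^*$ into $M^{d+1}$ equal cubes. Let $Y_k$ be the supremum of $|U_r/A|$ on what remains after the $k$ outer layers of cubes are removed. Applying (13) to each small cube gives

$$Y_{k+1}\le C_0D^\gamma Y_k^{1-\gamma}\qquad(0\le k<p).$$

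The cube $Q_{i+1}^*$ survives the removal of $p$ layers. Hence

$$\nu_{i+1}\le(1-\gamma)^p\nu_i+\log D+\gamma^{-1}\log C_0\le M^{-8}\nu_i+CM^{j-i}.$$

By regularity, at least $(j-i)/4-2$ of the steps between $Q_{i+1}$ and $Q_{j-1}$ are good. Iteration therefore yields

$$\nu_{j-1}\le C\sum_{i=0}^{j-1}M^{j-i}M^{16-2(j-i)}\le C.\qquad\square$$

**Lemma 2.8: Necessary condition.** *Let $\rho$ be as in (5), with $\limsup_{r\to0}\rho(r)/r^N=\infty$ for some $N$. Suppose that the quotient in (7) has a finite non-zero limit $c(x)$ on a subset of $\mathcal L$ of positive measure. Then $\rho(r)/r^2$ has a finite positive limit as $r\to0$.*

**Proof.** We may take $N\ge3$. The quotient in (7) is Borel in $x$ and right-continuous in $r$. The theorems of Egorov and Lusin give a compact set $E\subset\mathcal L$ of positive measure on which $f$ and $c$ are continuous, $c$ has constant sign, and uniformly

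$$b(x,r)=(c(x)+o(1))\,\rho\big((a(x)+o(1))r\big),\qquad a(x)=(V_df(x))^{1/d}.\tag{14}$$

Consequently $|b(x,r)|\le C\rho(Cr)$ for all $x\in E$ and $r>0$.

Choose a compact set $F\subset E$ of positive measure, consisting of density points of $E$, and $\ell_0>0$ with the following property: $E$ fills at least half of each child of every cube centred in $F$ with side at most $\ell_0$.

Consider small radii $r$ satisfying, for a fixed $C_2$,

$$\rho(tr)\le C_2t^N\rho(r)\qquad(t\ge1).\tag{15}$$

Then $\rho(r)\ge\rho(1)r^N/C_2$, and $|b(x,ru)|\le C\rho(r)(1+u)^N$ on $E$. Take the chain of concentric cubes about a point of $F$ with $\ell(Q_j)=r$ and $\ell_0/M<\ell(Q_0)\le\ell_0$. All its steps are good. Lemma 2.7 and interior estimates for harmonic functions show that, for every kernel with $\int K=0$ and all sufficiently small such $r$,

$$|\nabla^k(f*K_r)(y)|\le C\rho(r)r^{-k}\qquad(\operatorname{dist}(y,F)\le2r,\ 0\le k\le5).\tag{16}$$

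*Step 1: limits of rescalings of $\rho$.* Let $r_i\to0$ satisfy (15). By Helly's theorem, along a subsequence $\rho(tr_i)/\rho(r_i)$ converges pointwise to a nondecreasing function $h(t)$. We claim that

$$h(t)=1-\theta+\theta t^2\quad\text{for some }\theta\in[0,1].\tag{17}$$

The convergence is then locally uniform on $(0,\infty)$, by monotonicity.

Fix $x\in F$ and a kernel $K$ with $\int K=0$. By (16), the functions $v_i(y)=f*K_{r_i}(x+r_iy)/\rho(r_i)$ converge in $C^2$ on the unit ball along a further subsequence. For each $y$ in this ball there are $x_i\in E$ with $(x_i-x)/r_i\to y$. By (10), (14) and dominated convergence,

$$\lim v_i(y)=c(x)\langle h(a(x)\,\cdot),K\rangle,\qquad\lim\Delta v_i(0)=c(x)\langle h(a(x)\,\cdot),\Delta K\rangle.$$

The first limit does not depend on $y$, so the second is zero.

Let $\sigma$ be the radial measure with $\sigma(B(0,u))=V_du^dh(a(x)u)$ for almost every $u$. It is tempered, and $\int K\,d\sigma=\langle h(a(x)\,\cdot),K\rangle$ for every kernel. The Laplacian of any kernel has integral zero, so we have shown that $\Delta^2\sigma=0$. A radial harmonic distribution on $\mathbb R^d$ is constant. Therefore $\sigma$ has a density of the form $A_0+A_1|y|^2$, and $h$ is affine in $t^2$. Since $h$ is nonnegative and nondecreasing, with $h(1)=1$, (17) follows.

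*Step 2: $\rho$ is regularly varying with index 0 or 2.* Call $r$ *tame* if (15) holds with $C_2=2$. There are arbitrarily small tame radii, by the usual construction of Pólya peaks. Indeed, choose $r\ge s$ with $\rho(r)r^{-N}\ge\frac12\sup_{t\ge s}\rho(t)t^{-N}$. This $r$ is tame, and it tends to zero with $s$ because the supremum tends to infinity.

If $r$ is tame and small enough, so is $r/2$. Indeed, by Step 1, as $r\to0$ through tame radii,

$$\frac{\rho(tr/2)}{\rho(r/2)}\le t^2+o(1)\qquad\text{uniformly for }1\le t\le2.$$

For $t\ge2$, the same quotient is at most $2(t/2)^N(4+o(1))\le2t^N$.

Thus, for some $r_*$, all the radii $r_i=2^{-i}r_*$ are tame. Put $q_i=\rho(2r_i)/\rho(r_i)$. By (17), every limit point of $(q_i,q_{i+1})$ has the form $(q,\Psi(q))$, where

$$q=1+3\theta\in[1,4],\qquad\Psi(q)=4/(5-q).$$

The map $\Psi$ is increasing and $\Psi(q)<q$ on $(1,4)$. Hence $(q_i)$ crosses each level in $(1,4)$ upwards only finitely often. It therefore converges, and its limit is a fixed point of $\Psi$, namely 1 or 4. So $\rho(tr_i)/\rho(r_i)\to t^\alpha$ locally uniformly, with $\alpha\in\{0,2\}$. Since $(r_i)$ is geometric,

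$$\rho(r)=r^\alpha L(r),\qquad L\text{ slowly varying at }0.$$

Moreover, (15) holds for all small $r$ with $C_2=2^{N+1}$, and hence so does (16).

*Step 3: $L$ has a finite positive limit.* We integrate over a sawtooth region above $F$, as in the classical theory of boundary behaviour [15, Chapter VII]. Choose a kernel $\psi$ with $\widehat\psi=1$ near zero, and put $w_r=\Delta^{\alpha/2}(f*\psi_r)$. Define $K$ by $-|\xi|^2\widehat K=\xi\cdot\nabla\widehat\psi$. This is a kernel with integral zero, and

$$\partial_rw_r=\operatorname{div}W_r,\qquad W_r=r\nabla\Delta^{\alpha/2}(f*K_r).$$

Write $\delta(y)=\operatorname{dist}(y,F)$. By (16), there is $r'>0$ such that, for $r\le r'$,

$$|W_r|\le CL(r),\qquad|\partial_r\nabla w_r|\le CL(r)r^{-2}\qquad\text{on }\{\delta\le2r\}.$$

Integrate the second inequality from $r$ to $r'$. Karamata's theorem gives $|\nabla w_r|\le CL(r)/r$ on $\{\delta\le2r\}$.

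Let $\pi(y)$ be a Borel choice of a nearest point to $y$ in $F$. Put $w_0=f\circ\pi$ if $\alpha=0$, and $w_0=0$ if $\alpha=2$. By (10) and (14), uniformly on $F$,

$$\frac{w_r-w_0}{L(r)}\longrightarrow\begin{cases}c&\text{if }\alpha=0,\\ 2(d+2)a^2c&\text{if }\alpha=2.\end{cases}$$

The gradient bound on the segment from $y$ to $\pi(y)$ then gives $|w_r-w_0|\le CL(r)$ on $\{\delta\le2r\}$.

Let $\chi$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and set

$$I(r)=\int\chi(\delta(y)/r)\,\big(w_r(y)-w_0(y)\big)\,dy.$$

Since $\lambda\{0<\delta\le2r\}\to0$ and $c$ has constant sign, $I(r)/L(r)$ has a finite non-zero limit. Differentiation and integration by parts give

$$I'(r)=\int\partial_r[\chi(\delta/r)]\,(w_r-w_0)\,dy-\int\nabla[\chi(\delta/r)]\cdot W_r\,dy.$$

Hence $|I'(r)/I(r)|\le Cr^{-1}\lambda\{r\le\delta\le2r\}$ for small $r$. By Fubini's theorem,

$$\int_0^1\lambda\{r\le\delta\le2r\}\,\frac{dr}r\le(\log2)\,\lambda\{0<\delta\le2\}<\infty.$$

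So $\log|I(r)|$ converges as $r\to0$, and $L$ has a finite positive limit. Since $\rho(0+)=0$, the case $\alpha=0$ is excluded. □

For sets of measure zero, the density theorem is replaced by a covering argument of the kind used for mean porous sets by Koskela and Rohde [9].

**Lemma 2.9.** *There is $c_d>0$ with the following property. If $E\subset Q_0$, $J\ge1$ is an integer and*

$$\mathcal H^{d-c_d}_\infty(E)>d^{d/2}M^{-c_dJ}\ell(Q_0)^{d-c_d},$$

*then there is a regular chain $Q_0\supset\dots\supset Q_j$ for $E$ with $J/4\le j\le J$.*

**Proof.** Take $\ell(Q_0)=1$. Suppose first that some chain of length $J$ has at least $J/2$ good steps. Let $G(i)$ count the good steps among its first $i$. As in Pliss's lemma, choose $j\le J$ maximising $G(j)-j/4$. Then $j\ge J/4$, and $G(j)-G(i)\ge(j-i)/4$ for $i<j$, as required.

Suppose now that every chain of length $J$ has fewer than $J/2$ good steps. Put $\eta=M^{-d}/2$ and define $c_d>0$ by

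$$M^{4c_d}=(1+\eta)(1-\eta/9).$$

Give each descendant of $Q_0$ a weight equal to its volume multiplied by one factor for each step leading to it. The factor is $1-\eta/9$ for a good step among the first $J$, and $1+\eta$ for any other step.

A descendant $Q$ of generation less than $J$ can be replaced by proper descendants covering $E\cap Q$, without increasing the total weight. If all its children are thick, use the children. The weight is then multiplied by at most $\frac1{10}(1+\eta)+\frac9{10}(1-\eta/9)=1$.

Otherwise, let $Q'$ be a child that is not thick. Cover $E\cap Q'$ by sets of diameters at most $\delta_i\ell(Q')$, where $0<\delta_i<1$ and $\sum\delta_i^{d-1/2}\le2\omega$. Cover the $i$-th set by the descendants of $Q'$ of depth $k$ that meet it, where $M^{-k}\le\delta_i<M^{1-k}$. Their total volume is at most $(3\delta_i)^d\lambda(Q')$, and $(1+\eta)^k\le2\delta_i^{-1/2}$. All these cubes together thus weigh at most $4\cdot3^d\omega=1/2$ times as much as $Q'$. Use them with the other children of $Q$. The weight of $Q$ is multiplied by at most $(1+\eta)(1-M^{-d}/2)\le1$.

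After at most $J$ rounds, $E$ is covered by countably many cubes of generation at least $J$, with total weight at most 1. For each of them, at least half of the factors equal $1+\eta$, so its weight is at least $\ell(Q)^{d-2c_d}$. Therefore $\sum\ell(Q)^{d-c_d}\le M^{-c_dJ}$, contrary to the hypothesis. □

The role of the exponent 2 is particularly clear in the next observation. If $\alpha>0$ and $\alpha\ne2$, the distributions $1$, $|y|^\alpha$ and $\Delta|y|^\alpha$ are non-zero and homogeneous of distinct degrees. They are therefore linearly independent, and there is a kernel $K$ with

$$\int K=0,\qquad\langle u^\alpha,K\rangle=0,\qquad\langle u^\alpha,\Delta K\rangle=1.\tag{18}$$

**Lemma 2.10.** *For each positive $\alpha\ne2$ there is $\varepsilon>0$ such that $\mathcal H_\infty^{d-c_d}(E(\alpha,\varepsilon,r_0))=0$ for all $r_0>0$.*

**Proof.** Take $K$ as in (18), and take $C_1$ from Lemma 2.7 with $N=\alpha+1$. We first claim that, for some $\varepsilon_1>0$, no harmonic function $V$ on $(-1,1)^{d+1}$ with $|V|\le2C_1$ satisfies

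$$|V(y,0)|\le\varepsilon_1,\qquad|\Delta_yV(y,0)|\ge1/12\tag{19}$$

on a set $G\subset[-\frac12,\frac12]^d$ with $\mathcal H^{d-1/2}_\infty(G)\ge\omega$.

Otherwise, let $\varepsilon_1\to0$. Along a subsequence, the functions converge locally uniformly and the closures of the sets converge in the Hausdorff metric. The limit set has content at least $\omega$, because any open cover of it eventually covers the approximating sets. The limit $V(\cdot,0)$ is real analytic and vanishes on this set, whose dimension exceeds $d-1$. It thus vanishes identically, which contradicts the second inequality in (19).

Choose an integer $l$ with $4^{1/l}<M^{c_d}$. Take $\varepsilon$ so small that (6) implies

$$\tfrac12u^\alpha\le b(x,ru)/b(x,r)\le\tfrac32u^\alpha\qquad(M^{-l}\le u\le1).\tag{20}$$

By (10) and (18), we may also require that (6) imply

$$|f*K_r(x)|\le\varepsilon_1|b(x,r)|,\qquad r^2|\Delta(f*K_r)(x)|\ge\tfrac12|b(x,r)|.\tag{21}$$

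Suppose that $E(\alpha,\varepsilon,r_0)$ has positive $(d-c_d)$-content. It then has a subset $E_0$ of positive content, lying in a cube $Q_0$ of side $\ell_0\le r_0$, on which $\lfloor\log_2|b(x,\ell_0)|\rfloor$ is constant. Let $J$ be a large multiple of $l$. Partition $E_0$ according to the integers

$$\lfloor\log_2|b(x,\ell_0M^{-il})|\rfloor,\qquad1\le i\le J/l.$$

By (20), each integer leaves at most four choices for the next, so there are at most $4^{J/l}$ classes. Also by (20), for each $j\le J$, the values of $|b(x,\ell_0M^{-j})|$ on one class differ by a factor of at most 6.

For large $J$, some class $E$ satisfies the hypothesis of Lemma 2.9. Take the resulting regular chain, and put $r=\ell(Q_j)$ and $A=\sup_E|b(x,r)|$. By (6),

$$|b(x,ru)|\le2A(1+u)^{\alpha+1}\qquad(x\in E,\ u>0).$$

The choice $u=M^j$ shows that $A\ge C^{-1}M^{-j(\alpha+1)}$, with $C$ independent of $J$. Since $j\ge J/4$, Lemma 2.7 applies with $2A$ in place of $A$ when $J$ is large.

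Let $z$ be the centre of $Q_j$, which is an inner child of $Q_{j-1}$. The function $V(y,s)=U_r(z+ry,rs)/A$ is bounded by $2C_1$ on $(-1,1)^{d+1}$. By (21), it satisfies (19) on $((E\cap Q_j)-z)/r$. Since $Q_j$ is thick, this contradicts the claim. □

**Lemma 2.11.** *Let $d=1$, $\alpha>0$, $\alpha\ne2$ and $0<\delta<1/4$. For small enough $\varepsilon$, depending only on $\alpha$ and $\delta$, every bounded subset of $E(\alpha,\varepsilon,r_0)$ has upper box dimension at most $\log2/\log(1/\delta)$.*

**Proof.** Split the set in two according to the sign of $b(x,\cdot)$ on $(0,r_0]$. We claim that, for small $\varepsilon$, neither part contains a triple $x_1,x_2,x_3$ of diameter $r\le r_0$ with mutual distances at least $\delta r$.

Given such a triple, define $ra_1=x_2-x_3$, $ra_2=x_3-x_1$ and $ra_3=x_1-x_2$. With $F_\mu$ the distribution function, put

$$G_i(t)=F_\mu(x_i+rt)-F_\mu(x_i-rt)=2rt\big(f(x_i)+b(x_i,r|t|)\big).$$

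The points $x_i+ra_i$ are a permutation of the points $x_i-ra_i$. Hence

$$\sum_{i=1}^3\big[G_i(y+a_i)-G_i(y-a_i)\big]=0\qquad(y\in\mathbb R).$$

The terms containing $f(x_i)$ contribute a constant in $y$.

Suppose that triples exist for arbitrarily small $\varepsilon$. Divide by $\pm2r\max_i|b(x_i,r)|$, use (6), and pass to a subsequence. With $\varphi(t)=t|t|^\alpha$, we find that

$$\sum_{i=1}^3c_i\big[\varphi(y+a_i)-\varphi(y-a_i)\big]\quad\text{is constant in }y,$$

where $c_i\ge0$, $\max c_i=1$, $|a_i|\ge\delta$ and $\sum a_i=0$. In particular $a_i+a_k\ne0$ for all $i,k$.

If $\alpha$ is not an even integer, $\varphi$ fails to be $C^\infty$ exactly at zero. When $c_i>0$, the singularity at $y=-a_i$ cannot cancel, which is a contradiction.

If $\alpha\ge4$ is even, the coefficients of $y^\alpha$ and $y^{\alpha-2}$ give $\sum c_ia_i=\sum c_ia_i^3=0$. Relabel so that $a_1$ and $a_2$ have the same sign. Then $|a_3|>\max(|a_1|,|a_2|)$ and

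$$c_1a_1(a_3^2-a_1^2)+c_2a_2(a_3^2-a_2^2)=0.$$

This forces $c_1=c_2=0$ and then $c_3=0$, again a contradiction. The claim is proved.

A subset of either part with diameter at most $\ell\le r_0$ is thus covered by two intervals of length $\delta\ell$, one at its infimum and one at its supremum. Iteration gives the bound. □

**Lemma 2.12.** *The packing dimension of $S'$ is at most $d-1$.*

**Proof.** Fix an even integer $N\ge4$. By continuity of the linear system (18), each positive exponent other than 2 has a compact neighbourhood $I$ on which (18) has solutions lying in a bounded subset of a fixed finite-dimensional space of kernels.

Cover $S'$ by countably many bounded sets $E$ on each of which, for one such $I$ and some $D$, we have $\alpha_x\in I$, $D^{-1}\le|C_x|\le D$, $f(x)\le D$, and

$$|b(x,r)-C_xr^{\alpha_x}|\le Dr^{\alpha_x}|\log r|^{-N}\qquad(r\le1/2).$$

Since $N$ is arbitrary, it suffices to show that $E$ has upper box dimension at most $d-1+(d+3)/N$.

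Let $J$ be a large integer. The constants below do not depend on $J$. Divide $E$ into $O(J^N)$ classes, on each of which $|\alpha_x-\alpha|\le J^{-N}$ for some $\alpha\in I$. Fix a class and the corresponding kernel $K$. For $x$ in the class and $e^{-J}\le r\le e^{-J/N}$, the numbers $r^{\alpha_x}$ and $r^\alpha$ are comparable. Split the integral in (10) at $u=r^{-1/2}$. Below this value $|\log(ru)|\ge J/(2N)$, and the part above it is $O(r^{\alpha+1})$ by the rapid decay of the kernel. Therefore

$$|f*K_r(x)|\le CJ^{-N}r^\alpha,\qquad r^2|\Delta(f*K_r)(x)|\ge C^{-1}r^\alpha.$$

Let $Q$ be a cube with centre $z$ and side $r$. The function $v(y)=r^{-\alpha}f*K_r(z+ry)$ is entire, and $|v(y)|\le e^{CJ+C|y|}$ on $\mathbb C^d$. By Cauchy's estimates, a Taylor polynomial $P$ of degree $O(J)$ approximates $v$ within $e^{-J}$ in $C^2([-\frac12,\frac12]^d)$. After rescaling, the part of the class lying in $Q$ is thus contained in

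$$Y=\big\{y\in[-\tfrac12,\tfrac12]^d:|P(y)|\le CJ^{-N},\ |\Delta P(y)|\ge C^{-1}\big\}.$$

At each point of $Y$, we have $|\partial_i^2P|\ge(Cd)^{-1}$ for some $i$. On a line parallel to the $i$-th axis, this inequality defines $O(J)$ intervals. In each of them, the set where $|P|\le CJ^{-N}$ has length $O(J^{-N/2})$. Hence $\lambda(Y)=O(J/T)$, where $T=J^{N/2}$.

Divide the unit cube into cubes of side $1/T$. At most $O(JT^{d-1})$ of them are contained in $Y$. Any other cube meeting $Y$ meets the zero set of one of the polynomials $P\pm CJ^{-N}$, $\Delta P\pm C^{-1}$ that is not identically zero. By Wongkew's theorem [17], the $t$-neighbourhood of the zero set of a non-zero polynomial of degree $k$ has volume $O(kt)$ in a fixed ball when $kt\le1$. So these cubes also number $O(JT^{d-1})$. For large $J$, the total is at most $T^{d-1+3/N}$.

Start with $O(e^{dJ/N})$ cubes of side $e^{-J/N}$, and subdivide in this way until the side is at most $e^{-J}$. Summing over the classes, we cover $E$ by at most

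$$CJ^Ne^{dJ/N}(Te^J)^{d-1+3/N}$$

cubes of side $e^{-J}$. This gives the required bound. □

## 3. Examples

**An exceptional hyperplane.** Let $f$ be proportional to $1+|y_1|^\alpha$ on $[-1,1]^d$, with $\alpha>0$ and $\alpha\ne2$. At interior points with $x_1=0$, we have $b(x,r)=Cr^\alpha$ for small $r$, with $C>0$. Thus $S'$ has dimension $d-1$, and Theorem 2.3(c) is sharp for every $\alpha\neq2$. By Theorem 2.1, the choice $k_n=\lfloor n^{2\alpha/(2\alpha+d)}\rfloor$ gives a non-centred limit at all these points.

**The critical regime without continuity.** Let $(z_j)$ be dense in $\mathbb R^d$. Add to the standard Gaussian density $\phi$, for each $j\ge1$, a mass $2^{-j(d+3)}$ spread uniformly on $B(z_j,2^{-5j})$, and normalise. The resulting density is essentially unbounded on every nonempty open set.

By the Borel–Cantelli lemma, almost every $x$ satisfies $|x-z_j|\ge2^{-j}$ for all large $j$ and lies on none of the boundary spheres. Finitely many added terms are constant near such a point, and the others give mass $O(r^{d+3})$ to $B(x,r)$. So $\Lambda$ exists almost everywhere and is a positive multiple of $\Delta\phi$. Under condition (ii) of Theorem 2.2, the limit distribution is non-centred almost everywhere. The rigidity in that theorem therefore does not come from hidden smoothness on an open set.

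**A bias of the right order without a limit.** Let $\Gamma$ be the $d$-fold product of a self-similar Cantor set obtained by removing middle intervals. Choose it with dimension greater than $d-c_d$. Let $f$ be proportional to $1+\operatorname{dist}(y,\Gamma)^\alpha$ on a larger cube, with $\alpha>0$ and $\alpha\ne2$. Since $\Gamma$ has holes at every scale, $b(x,r)/r^\alpha$ stays between two positive constants for $x\in\Gamma$ and small $r$. Exact asymptotics thus cannot be replaced by two-sided bounds in Theorem 2.3. In particular, the theorem does not restrict two-sided bias conditions of the kind introduced, in supremum norm, by Giné and Nickl [7].

Take $k_n=\lfloor n^{2\alpha/(2\alpha+d)}\rfloor$. By (8), $T_n(x)$ is tight at every point of $\Gamma$, while (7) excludes the limit $\mathcal N(0,1)$. By Corollary 2.4, it has no limit distribution at any point of $\Gamma\setminus S$, a set of the same dimension as $\Gamma$.

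For the construction of confidence intervals, the conclusion is as follows. Let $(k_n)$ be as in Theorem 2.2, and suppose that it is not asymptotic to a positive multiple of $n^{4/(d+4)}$. Then, whatever the density, at $\mu$-almost every point either the usual Gaussian interval is asymptotically exact or $T_n(x)$ has no limit distribution. A bias correction based on (2) with an index other than 2 applies only on a set of dimension less than $d$.
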